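\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\para}[1]{\vspace{0.5em}\noindent\textbf{#1}}

\title{Exponentially Increasing Step-sizes Beyond Homogeneity:\\
Sharp Complexity Across Signal-to-Noise Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho, Ren, Sanghavi, Sarkar and Ward showed that gradient descent with an exponentially increasing step size (EGD) passes within the statistical radius of a convex, homogeneous, singular loss in $\cO(\log n)$ iterations. They conjectured the same for phase retrieval at intermediate signal-to-noise ratio (SNR), where homogeneity fails. We remove convexity and homogeneity from their theorem and allow the curvature to be any nondecreasing function of the excess loss. When the statistical accuracy and the curvature at that accuracy are at least polynomial in $1/n$, EGD needs $\cO(\log^2 n)$ iterations. Multiplying its step size by a power of the gradient norm reduces this to $\cO(\log n)$, with a growth rate that does not depend on $n$. A mini-batch version reaches the statistical radius at its last iterate in one pass, which lowers the cost from $\cO(n\log n)$ to $n$ sample gradients, also under the original hypotheses. Finally, we disprove the conjecture and find the correct order: over all SNRs, the best predetermined nondecreasing schedule for phase retrieval needs $\Theta(\log^2 n)$ iterations, and EGD attains this order.
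\end{abstract}

\section{Introduction}
Suppose that a parameter $\theta^*\in\R^d$ is estimated by minimizing a sample loss $f_n$ built from $n$ i.i.d.\ observations, and let $f$ be the population loss. If the Hessian of $f$ vanishes at $\theta^*$, gradient descent (GD) with a fixed step size typically needs polynomially many iterations in $n$. Ho et al.~\cite{EGD} proposed the step size $\eta\beta^{-t}$ with $\beta<1$, a schedule studied earlier for deep networks~\cite{LiArora}. They work on a ball $\B(\theta^*,\rho)$ in which $\theta^*$ is the only minimizer, under the conditions
\begin{gather}
\lambda_{\max}(\nabla^2f(\theta))\le c_1\|\theta-\theta^*\|^{\alpha},\qquad
\|\nabla f(\theta)\|\ge c_2\,(f(\theta)-f(\theta^*))^{\frac{\alpha+1}{\alpha+2}},\tag{W.1}\\
\sup_{\theta\in\B(\theta^*,r)}\|\nabla f_n(\theta)-\nabla f(\theta)\|\le c_3r^{\gamma}\eps\quad\text{for all }r<\rho,\tag{W.2}
\end{gather}
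where (W.2) holds with probability $1-\delta$ and $\eps=\eps(n,\delta)$. Their main theorem~\cite[Theorem 3]{EGD} assumes that $f$ is convex and $\alpha\ge\gamma\ge1$. It says that one of the first $\cO(\log(1/\eps))$ iterates is within $\cO(\eps^{1/(\alpha+1-\gamma)})$ of $\theta^*$. To include $\alpha=0$ they let $\beta$ depend on $n$, and lose a logarithmic factor in the radius~\cite[Proposition 3]{EGD}. For phase retrieval between the singular and regular regimes, they conjecture that logarithmically many iterations still suffice~\cite[Conjecture 1]{EGD}.

\para{Behavior of EGD between the two regimes.} The loss $f_\mu(\theta)=\|\theta\|^4/4+\mu\|\theta\|^2/2$, with $\mu\ge0$ unknown, shows the difficulty. While $\|\theta\|^2\gg\mu$, progress lowers the curvature, and this makes room for larger steps. When the curvature reaches $\mu$ it stops falling, but the steps keep growing. With $\beta$ fixed, only a bounded number of useful steps remain.

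\para{Weighted EGD.} The gradient norm continues to fall after the curvature has levelled off. We therefore study
\begin{equation}\label{eq:alg}
\theta^{t+1}=\theta^t-\eta_tg_t,\qquad \eta_t=\frac{\eta}{\beta^t}\,\|g_t\|^q,\qquad q\in[0,1],
\end{equation}
where $g_t$ estimates $\nabla f(\theta^t)$. The case $q=0$ is EGD. For $q>0$ the weight works in the opposite direction to gradient normalization: it makes a regular loss behave like a singular one.

\para{Contribution.} We improve the theorem of~\cite{EGD} in three ways.

\para{1. A general rate without convexity or homogeneity:} Theorems~\ref{thm:opt} and~\ref{thm:stat} replace the power law in (W.1) by an arbitrary nondecreasing curvature profile. The guarantee holds for an estimator that is computed without validation data. For example, one fixed $\beta$ with $q=1$ gives linear convergence on $f_\mu$ uniformly over $\mu\in[0,1]$. Under (W.1) and (W.2), we recover the original rate for every $0\le\gamma<\alpha+1$ and remove the logarithmic loss in the radius (Corollary~\ref{cor:hom}).

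\para{2. One pass and the last iterate:} With batch sizes computed from the previous step, the last iterate reaches the statistical radius and each observation is used at most once (Theorem~\ref{thm:onepass}).

\para{3. The complexity of the middle SNR regime:} In phase retrieval, EGD reaches the statistical radius at every SNR in $\cO(\log^2n)$ iterations, even from a random start. Weighted EGD needs $\cO(\log n)$ iterations from a start with constant correlation (Theorem~\ref{thm:pr}). Every predetermined nondecreasing schedule needs $\Omega(\log^2n)$ iterations, so the conjecture is false (Theorem~\ref{thm:lower}). On isotropic quadratics of unknown scale, EGD is asymptotically optimal among all predetermined schedules, including the leading constant (Theorem~\ref{thm:quad}).

\para{Earlier work.} Logarithmic iteration counts for homogeneous losses are also known for Polyak steps~\cite{Polyak}, which use the minimum value of $f_n$, and for steps scaled by the top Hessian eigenvalue~\cite{NormGD}. Both use all $n$ observations in every iteration. The SNR-uniform analyses of EM in~\cite{Kwon,WuZhou} give polynomial iteration counts at weak signal. Cl\'ement and Steinerberger~\cite{CS} analyze EGD with restarts on positive definite quadratics. The dilogarithm asymptotics behind the upper bound in Theorem~\ref{thm:quad} are theirs.

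Without sampling noise, several adaptive rules are known to cope with changing curvature. They include normalized steps~\cite{Goffin,Mei} and line search~\cite{VB}, and our assumption is of the non-uniform smoothness and \L ojasiewicz type used in~\cite{Mei,VB}. Davis, Drusvyatskiy and Jiang~\cite{DDJ} obtain nearly linear convergence under fourth-order growth. They allow different orders in different directions, which we do not. Growing batches are classical~\cite{Byrd,FS}, and one-pass guarantees are known for strongly and uniformly convex problems~\cite{Frostig,JN}.

\para{Organization.} Section~\ref{sec:opt} gives the optimization rate and Section~\ref{sec:stat} the statistical rates. Section~\ref{sec:middle} treats predetermined schedules and phase retrieval. Section~\ref{sec:concl} lists what remains open. All proofs are in the supplement.

\para{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\B(x,r)$ for an open ball, and $b=\log(1/\beta)$. The letters $c$ and $C$ denote small and large positive constants that may change from line to line.

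\section{Optimization Rate for the Weighted EGD Algorithm}\label{sec:opt}
Let $\Theta\subseteq\R^d$ be open and let $f\in C^2(\Theta)$ be bounded below. Put $\Delta=f-\inf_\Theta f$ and $\Delta_t=\Delta(\theta^t)$, where $\theta^0\in\Theta$.

\begin{itemize}
\item[(P.1)] (Curvature Profile) The set $S=\{\theta\in\Theta:\Delta(\theta)\le\Delta_0\}$ is compact. There are $\kappa\ge1$, $a\ge0$ and $h:(0,\infty)\to(0,\infty)$, with $h(z)/z^a$ nondecreasing, such that for all $\theta\in S$ and $z>0$,
\begin{align}
\lambda_{\max}(\nabla^2f(\theta))&\le h(z)&&\text{if }\Delta(\theta)\le z,\label{eq:hess}\\
\|\nabla f(\theta)\|^2&\ge zh(z)/\kappa&&\text{if }\Delta(\theta)=z.\label{eq:pl}
\end{align}
\end{itemize}
Taking $a=0$ allows every nondecreasing $h$. Minimizers need not be isolated. Condition (W.1) is the case $h(z)=Cz^{\alpha/(\alpha+2)}$. The loss $f_\mu$ satisfies (P.1) with $h(z)=\mu+6\sqrt z$ and $\kappa=2$ for every $\mu\ge0$, whereas no single choice of constants in (W.1) covers this family. Define
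\[
G(z)=3\sqrt{zh(z)},\qquad H(z)=6h(z)G(z)^q,\qquad K=16\kappa(36\kappa)^{q/2}.
\]

\begin{theorem}\label{thm:opt}
Assume (P.1). Fix $0\le z_*<\Delta_0$ and let $\Lambda=\log(\Delta_0/z_*)\in(0,\infty]$. Suppose that
\begin{equation}\label{eq:rel}
\|g_t-\nabla f(\theta^t)\|\le\tfrac12\|\nabla f(\theta^t)\|
\end{equation}
whenever $\theta^t\in S$ and $\Delta_t>z_*$, and that
\begin{equation}\label{eq:tune}
0<\eta H(\Delta_0)\le\frac14,\qquad 0<b\le\min\Big\{\log2,\ \frac{\max\{a+q/2,\ 1/\Lambda\}}{16K}\Big\}.
\end{equation}
Let $\tau$ be the first time at which the iterates~\eqref{eq:alg} satisfy $\Delta_\tau\le z_*$. Up to that time they stay in $S$ and $\Delta_t$ decreases. Moreover, $H(\Delta_t)\le\beta^t/\eta$ for all $t<\tau$. In particular, if $z_*>0$, then
\[
\tau\le T(z_*):=1+\frac1b\log\frac1{\eta H(z_*)}.
\]
\end{theorem}
We prove Theorem~\ref{thm:opt} in Appendix~\ref{app:opt}.

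\para{On the choice of $\beta$:} Condition~\eqref{eq:tune} offers three sources of stability. If $a>0$, a fixed $\beta$ works because the loss is singular; this is the mechanism of~\cite{EGD}. If $q>0$, a fixed $\beta$ works for every profile. If $a=q=0$, one may take $b$ of order $1/\Lambda$. When $h(z)\ge cz^C$ and $\eta$ is fixed, the first two choices give $\cO(\log(1/z_*))$ iterations and the third gives $\cO(\log^2(1/z_*))$. For $q>0$, tuning requires only upper bounds on $\kappa$ and $H(\Delta_0)$.

\section{Statistical Rate of the Weighted EGD Algorithm}\label{sec:stat}
\subsection{Full-batch gradients}
Take $g_t=\nabla f_n(\theta^t)$. If an iterate leaves $\Theta$, discard it and end the run. Let $\widehat\theta^t$ minimize $f_n$ among the retained iterates of index at most $t$.
\begin{itemize}
\item[(P.2)] (Stability at Level $z_n>0$) We have $\|\nabla f_n-\nabla f\|\le\frac12\|\nabla f\|$ on $S\cap\{\Delta>z_n\}$. For some number $c_n$,
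\begin{equation}\label{eq:val}
|f_n(\theta)-\Delta(\theta)-c_n|\le\tfrac12\max\{\Delta(\theta),z_n\}\qquad\text{for all }\theta\in\Theta.
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:stat}
Assume (P.1), (P.2), and~\eqref{eq:tune} with $z_*=z_n<\Delta_0$. Then $\Delta(\widehat\theta^t)\le3z_n$ for every $t\ge T(z_n)$. If $z_n\ge\Delta_0$, then~\eqref{eq:val} alone gives this bound for every $t\ge0$.
\end{theorem}

\begin{corollary}\label{cor:hom}
Assume (W.1) and (W.2) with $\alpha\ge0$, $0\le\gamma<\alpha+1$ and $\eps\le1/2$. The loss $f$ need not be convex. There are $\rho_0,\rho_1,c,C>0$, depending only on $\alpha,\gamma,\rho,c_1,c_2,c_3$, with the following property. If $\|\theta^0-\theta^*\|\le\rho_0$, $\Theta=\B(\theta^0,\rho_1)$ and $\eta=c$, then with probability $1-\delta$,
\[
\|\widehat\theta^t-\theta^*\|\le C\eps^{\frac1{\alpha+1-\gamma}}\qquad\text{for all }t\ge T
\]
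in each of these cases:
\begin{itemize}
\item[(a)] $q=1$, $b=c$ and $T=C\log(1/\eps)$;
\item[(b)] $q=0$, $\alpha>0$, $b=c$ and $T=C\log(1/\eps)$;
\item[(c)] $q=0$ and $b=c/\log(1/\eps)$, with $T=C\log(1/\eps)$ if $\alpha=0$ and $T=C\log^2(1/\eps)$ if $\alpha>0$.
\end{itemize}
\end{corollary}
The proofs are in Appendices~\ref{app:stat} and~\ref{app:hom}.

\para{Comparing to the original EGD guarantees:} Part (b) extends~\cite[Theorem 3]{EGD}. Part (c) removes the logarithmic factors from the radii in~\cite[Proposition 3]{EGD}. Part (a) avoids the non-vanishing error in~\cite[Theorem 4]{EGD} while keeping $\beta$ fixed. Our range of $\beta$ depends on $c_2$, unlike the range stated in~\cite[Theorem 3]{EGD}. The proof there uses an upper bound on $f-f(\theta^*)$ at a step that requires a lower bound, and we do not rely on it.

\subsection{One pass over the data}
With fresh batches, pointwise concentration is enough. Write $f_m$ for the loss on $m$ observations.
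\begin{itemize}
\item[(P.3)] (Pointwise Stability) There are $c_4,\nu>0$ such that, for each $\theta\in S$, $m\ge1$ and $\delta'\in(0,1)$ with $\Delta(\theta)\ge c_4\big((d+\log(1/\delta'))/m\big)^\nu$, we have $\|\nabla f_m(\theta)-\nabla f(\theta)\|\le\frac12\|\nabla f(\theta)\|$ with probability at least $1-\delta'$.
\end{itemize}
Let $D=d+\log(1/\delta)$ and $z_n=c_4(D/n)^\nu$, and choose $w_0\in(0,\Delta_0]$. At time $t$, compute $g_t$ on $m_t$ unused observations and apply~\eqref{eq:alg}, where
\begin{equation}\label{eq:batch}
m_t=\Big\lceil n\,(z_n/w_t)^{\frac1{2\nu}}\Big\rceil,\qquad w_{t+1}=\tfrac12\eta_t\|g_t\|^2 .
\end{equation}
If fewer than $m_t$ observations remain, stop and return $\theta^t$.

\begin{theorem}\label{thm:onepass}
Assume (P.1) with $h(z)/z$ nonincreasing, (P.3), and~\eqref{eq:tune} with $\Lambda=\infty$. There is a constant $C$, depending only on $h,\kappa,q,\eta,\beta,\nu,c_4,\Delta_0,w_0$, such that the following holds for $n\ge CD$. With probability at least $1-C\delta$, the method stops after at most $C\log(n/D)$ updates and its last iterate satisfies $\Delta\le C(D/n)^\nu$.
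\end{theorem}
The proof is in Appendix~\ref{app:onepass}.

\para{On the total computational complexity:} Suppose that (W.1) and (W.2) hold with the usual noise function $\eps(n,\delta)=\sqrt{D/n}$. Appendix~\ref{app:hom} shows that (P.3) then holds with $\nu=\frac{\alpha+2}{2(\alpha+1-\gamma)}$. The last iterate is therefore within $C\eps^{1/(\alpha+1-\gamma)}$ of $\theta^*$, after at most $n$ single-observation gradients. The bounds in~\cite{EGD,Polyak} use order $n\log(n/D)$ such gradients and concern the best iterate. For $\alpha>0$ we may take $q=0$, so the step sizes are exactly those of EGD. The proof uses (P.3) only for $m\ge c\sqrt n$ and $\delta'\ge c\delta/\sqrt n$. Hence a minimum sample size that is polynomial in $d$ and $\log(1/\delta')$, as in the examples of~\cite{EGD}, causes no difficulty for large $n$.

\section{Predetermined Step Sizes and the Middle SNR Regime}\label{sec:middle}
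\subsection{Quadratics of unknown scale}
For $a=q=0$, the bound in Theorem~\ref{thm:opt} is a product of two logarithms. No predetermined schedule avoids this product.

\begin{theorem}\label{thm:quad}
Let $Q>1$, $\Lambda>0$ and $\theta^0\ne0$. Suppose that GD with real step sizes $\eta_0,\dots,\eta_{T-1}$ achieves $\min_{t\le T}\Delta_t\le e^{-\Lambda}\Delta_0$ on $\mu\|\theta\|^2/2$ for every $\mu\in[1/Q,1]$. Then
\[
T\ge\frac2{\pi^2}\,\Lambda\log Q.
\]
As $\Lambda,Q\to\infty$, EGD with suitable $\eta$ and $\beta$ achieves this guarantee with $T=(1+o(1))\frac2{\pi^2}\Lambda\log Q$.
\end{theorem}
The proof is in Appendix~\ref{app:quad}.

\subsection{Phase retrieval at every SNR}
Let $Y_i=(X_i^\top\theta^*)^2+\xi_i$ with $X_i\sim\mathcal N(0,I_d)$ and $s:=\|\theta^*\|\le1$. The noise is centered, independent of $X_i$, and has sub-Gaussian norm at most $1$. We use the loss $f_n(\theta)=\frac1{12n}\sum_i(Y_i-(X_i^\top\theta)^2)^2$ and measure the error by $\dist(\theta)=\min_\pm\|\theta\pm\theta^*\|$. Put
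\[
A_n=\frac1{3n}\sum_iY_iX_iX_i^\top,\qquad A=\mathbb EA_n=\frac{s^2I+2\theta^*\theta^{*\top}}3 .
\]
Then $\nabla f(\theta)=\|\theta\|^2\theta-A\theta$, and we define $W$ by $\nabla f_n(\theta)=\|\theta\|^2\theta-A_n\theta+W(\theta)$.

All constants in this subsection are universal. We assume $n\ge CD^3$ and set $\eps=C_0\sqrt{D/n}$ and $L=\log(1/\eps)$; thus $\eps$ is below a small constant. By Lemma~\ref{lem:conc}, the event
\[
\mathcal E=\big\{\|A_n-A\|\le\eps\ \text{ and }\ \|W(\theta)\|\le\eps\|\theta\|^3\text{ for all }\theta\big\}
\]
has probability at least $1-\delta$.

The origin is stationary for $f_n$, so the initialization must be restricted. Let $\widehat\omega$ be a top unit eigenvector of $A_n$. Call $\theta^0$ \emph{$\zeta$-admissible} if $s/2\le\|\theta^0\|\le2$ and, in case $s^2>100\eps$, also $|\langle\theta^0,\widehat\omega\rangle|\ge\zeta\|\theta^0\|$. The algorithm does not compute $\widehat\omega$.

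\begin{theorem}\label{thm:pr}
Let $C\eps L\le\zeta\le1$, $\ell=\log(e/\zeta)$, $\Theta=\B(0,3)$ and $\eta=c$. On $\mathcal E$, for every $\zeta$-admissible $\theta^0$,
\[
\dist(\widehat\theta^t)\le C\min\{\sqrt\eps,\ \eps/s\}\qquad\text{for all }t\ge T
\]
in each of these cases:
\begin{itemize}
\item[(a)] (EGD) $q=0$, $b=c/L$ and $T=CL^2$;
\item[(b)] (Weighted EGD) $q=1/\ell$, $b=c/\ell$ and $T=C\ell L$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:pr}. None of the tuning parameters depends on $s$.

\para{On the initialization:} On $\mathcal E$, every point of $\B(\theta^*,s/2)$ is $\frac12$-admissible, by~\eqref{eq:dk} below. A uniformly random unit vector is $(\delta/\sqrt d)$-admissible with probability at least $1-\delta$, and this value of $\zeta$ is allowed once $n\ge C(D/\delta)^3$. From a random start, the two methods therefore need $\cO(L^2)$ and $\cO(L\log(ed/\delta))$ iterations.

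\begin{theorem}\label{thm:lower}
Let $T\le cL^2$, and let $\eta_0,\dots,\eta_{T-1}$ be real numbers that may depend on $n,d,\delta$ and the noise law. There is $\theta^*$ with $\eps^{1/4}\le s\le\eps^{1/8}$ for which the following holds. Consider the iterates $\theta^{t+1}=\theta^t-\eta_t\nabla f_n(\theta^t)$ and the property
\begin{equation}\label{eq:fail}
\|\theta^0-\theta^*\|\le\frac s{100}\qquad\text{and}\qquad\min_{0\le t\le T}\dist(\theta^t)\ge\eps^{1/4}s\ge\eps^{-1/4}\cdot\frac\eps s .
\end{equation}
\begin{itemize}
\item[(a)] If $0<\eta_0\le\eta_1\le\cdots$, then, in every dimension, a deterministic $\theta^0$ satisfies~\eqref{eq:fail} on all of $\mathcal E$.
\item[(b)] If the step sizes are arbitrary and $d\ge T$, then for every sample in $\mathcal E$ some $\theta^0$ satisfies~\eqref{eq:fail}.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\para{On the conjecture:} Conjecture 1 of~\cite{EGD} predicts that locally initialized EGD has an iterate within $Cs^{-1}\sqrt{d/n}$ of $\theta^*$ after $\cO(\log(n/D))$ steps, whenever $C_1(d/n)^{1/4}\le s\le C_2$. Fix $d$ and $\delta$ and let $n\to\infty$. Part (a) refutes this for every choice of $\eta$ and $\beta$, even one depending on $n$. The predicted radius is missed by a polynomial factor. Together with Theorem~\ref{thm:pr}(a), this shows that $\Theta(L^2)$ is the exact complexity of a predetermined nondecreasing schedule that must serve all SNRs and all local initializations. Steps scaled by an estimate of $s$, as in Wirtinger flow~\cite{WF}, are not predetermined and are not subject to this bound.

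\section{Conclusion}\label{sec:concl}
Exponentially increasing step sizes need neither convexity nor homogeneity. When the final curvature is unknown, a predetermined schedule pays a second logarithm, and weighting by the gradient norm removes it. Three questions remain open here. We do not know whether Theorem~\ref{thm:lower} holds for non-monotone schedules when $d<T$. The one-pass theorem assumes (P.1), so it does not cover the passage near saddle points in phase retrieval. Finally, (P.1) excludes losses whose curvature has different orders in different directions.

\newpage
\appendix
\begin{center}{\bf\Large Supplement}\end{center}
Appendix~\ref{app:key} proves the general theorems. Appendix~\ref{app:aux} proves Corollary~\ref{cor:hom} and the concentration bound. Appendix~\ref{app:phase} treats phase retrieval.

\section{Proofs of Key Results}\label{app:key}
\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
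The first lemma describes one step. It does not use~\eqref{eq:pl}.

\begin{lemma}\label{lem:step}
Assume that $S$ is compact and~\eqref{eq:hess} holds. Let $\theta\in S$, $z=\Delta(\theta)>0$, $\|g-\nabla f(\theta)\|\le\frac12\|\nabla f(\theta)\|$ and $0\le\sigma\le1/h(z)$. Then $\|\nabla f(\theta)\|^2\le2zh(z)$, $\|g\|\le G(z)$, $\theta-\sigma g\in S$, and
\[
(1-3\sigma h(z))\,z\le\Delta(\theta-\sigma g)\le z-\tfrac38\sigma\|\nabla f(\theta)\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\nabla f(\theta)\ne0$. Let $\sigma'\le\sigma$ be maximal such that the segment from $\theta$ to $\theta-\sigma'g$ lies in the compact set $S\cap\{\Delta\le z\}$. Taylor's formula and $\sigma'h(z)\le1$ give
\begin{equation}\label{eq:taylor}
\Delta(\theta-\sigma'g)\le z-\sigma'\langle\nabla f(\theta),g\rangle+\tfrac{\sigma'}2\|g\|^2
=z-\tfrac{\sigma'}2\big(\|\nabla f(\theta)\|^2-\|g-\nabla f(\theta)\|^2\big).
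\end{equation}
If $\sigma'<\sigma$, the segment can be extended. For $\sigma'=0$ this is because $-g$ is a descent direction, and for $\sigma'>0$ it is because the endpoint has $\Delta<z$. Hence $\sigma'=\sigma$, which proves the upper bound.

Taking $g=\nabla f(\theta)$ and $\sigma=1/h(z)$ in~\eqref{eq:taylor} gives $\|\nabla f(\theta)\|^2\le2zh(z)$. Thus $\|g\|\le\frac32\sqrt{2zh(z)}\le G(z)$. Since $h$ is nondecreasing, the bound $\|\nabla f\|\le\sqrt{2zh(z)}$ holds on the whole segment. So $f$ drops by at most $3\sigma zh(z)$ along it.
\end{proof}

Define $u_t=\eta_th(\Delta_t)$ and $v_t=\eta\beta^{-t}H(\Delta_t)$. Under~\eqref{eq:rel},
\begin{equation}\label{eq:uv}
u_t=\frac{v_t}6\Big(\frac{\|g_t\|}{G(\Delta_t)}\Big)^q\le\frac{v_t}6 .
\end{equation}
If~\eqref{eq:pl} also holds at $\theta^t$, then $\|g_t\|\ge G(\Delta_t)/(6\sqrt\kappa)$, so $u_t\ge8\kappa v_t/(3K)$. If moreover $v_t\le1$, Lemma~\ref{lem:step} yields
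\begin{equation}\label{eq:contract}
\Delta_{t+1}\le\Delta_t\,e^{-3u_t/(8\kappa)}\le\Delta_t\,e^{-v_t/K}.
\end{equation}
The next lemma shows that $v_t$ never exceeds $1$. Its exceptional set $E$ will account for saddle points in Appendix~\ref{app:pr}.

\begin{lemma}\label{lem:clock}
Assume~\eqref{eq:tune} and let $\Delta_0\ge\dots\ge\Delta_t>z_*$. Suppose that $\Delta_{k+1}\le\Delta_ke^{-v_k/K}$ for all $k<t$ outside a set $E$ with $\sum_{k\in E}v_k\le1/(16b)$. Then $v_t\le1$.
\end{lemma}
\begin{proof}
Suppose $v_t>1$. Since $v_0\le1/4$, there is a last index $j<t$ with $v_j\le1/4$. Put $N=t-j$. We have $v_{k+1}\le e^bv_k\le2v_k$ for all $k<t$. Hence $bN>\log4>1$, and $v_k\ge1/8$ for $j\le k<t$. Therefore
\[
\Gamma:=\log\frac{\Delta_j}{\Delta_t}\ge\frac1K\Big(\frac N8-\frac1{16b}\Big)\ge\frac N{16K}.
\]
Since $\Gamma<\Lambda$, we get $b>1/N>1/(16K\Lambda)$. Since $H(z)/z^{a+q/2}$ is nondecreasing, we also have
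\[
0<\log(v_t/v_j)\le bN-(a+q/2)\Gamma,
\]
so $b>(a+q/2)/(16K)$. The two bounds together contradict~\eqref{eq:tune}.
\end{proof}

Apply~\eqref{eq:contract} and Lemma~\ref{lem:clock}, with $E=\emptyset$, alternately. This shows that $v_t\le1$ for every $t<\tau$, and that each of these steps stays in $S$ and decreases $\Delta$. If $z_*>0$, every such $t$ satisfies $\eta e^{bt}H(z_*)\le v_t\le1$. Hence $\tau\le T(z_*)$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
Some retained iterate $\theta^\tau$ with $\tau\le t$ has $\Delta_\tau\le z_n$. This follows from Theorem~\ref{thm:opt}, or holds with $\tau=0$ when $z_n\ge\Delta_0$. If $\Delta(\widehat\theta^t)>z_n$, then~\eqref{eq:val} gives
\begin{equation}\label{eq:select}
\tfrac12\Delta(\widehat\theta^t)\le f_n(\widehat\theta^t)-c_n\le f_n(\theta^\tau)-c_n\le\tfrac32z_n ,
\end{equation}
as required. \qed

\subsection{Proof of Theorem~\ref{thm:onepass}}\label{app:onepass}
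Call an executed step \emph{good} if it satisfies~\eqref{eq:rel}. Put $\chi_t=(w_t/z_n)^{1/(2\nu)}$, so that $m_t=\lceil n/\chi_t\rceil$.

\para{Deterministic estimates.} Suppose that steps $0,\dots,t-1$ are good. Apply Theorem~\ref{thm:opt} with $z_*=0$ to this run, continued with exact gradients. Together with Lemma~\ref{lem:step} and~\eqref{eq:uv}, it gives $v_k\le1$ and
\[
\Delta_{k+1}\ge(1-v_k/2)\Delta_k\ge e^{-v_k}\Delta_k>0 .
\]
The function $H(z)/z^{1+q}$ is a multiple of $(h(z)/z)^{1+q/2}$, so it is nonincreasing. Hence $v_{k+1}\ge v_ke^{b-2v_k}$. If $v_k\le b/2$, this gives $v_{k+1}\ge v_k$; otherwise it gives $v_{k+1}\ge e^{-2}b/2$. Thus $v_k\ge\underline v:=\min\{v_0,b/15\}$, and~\eqref{eq:contract} gives $\Delta_{k+1}\le e^{-\underline v/K}\Delta_k$.

Next, $\Delta_kh(\Delta_k)/(4\kappa)\le\|g_k\|^2\le\frac92\Delta_kh(\Delta_k)$ and $8\kappa v_k/(3K)\le u_k\le1/6$. Therefore
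\[
\frac{\underline v}{3K}\Delta_k\le w_{k+1}\le\frac38\Delta_k\le\Delta_{k+1}.
\]
So $c\Delta_k\le w_k\le\Delta_k$ for all $k\le t$. Summing a geometric series gives
\begin{equation}\label{eq:geom}
\sum_{k\le t}\chi_k^{-1}\le C\chi_t^{-1}.
\end{equation}

\para{Failure probability.} If step $t$ is executed, then $m_t\le n$, so $\chi_t\ge1$. With $\delta_t=\delta/\chi_t$ we have $d+\log(1/\delta_t)\le D\chi_t$, and hence
\[
c_4\Big(\frac{d+\log(1/\delta_t)}{m_t}\Big)^\nu\le z_n\chi_t^{2\nu}=w_t\le\Delta_t .
\]
The batch is fresh. By (P.3), given a good past, step $t$ fails to be good with probability at most $\delta/\chi_t$. By~\eqref{eq:geom}, the sum of $\delta/\chi_t$ over executed steps with a good past is at most $C\delta$ on every sample path. Taking expectations shows that all steps are good with probability at least $1-C\delta$.

\para{The stopping time.} On this event, each executed step has $\Delta_t\ge w_t\ge z_n$. The stopping time therefore satisfies $\tau\le C\log(n/D)$, and $\tau+1\le n/2$ for $n\ge CD$. The stopping rule and~\eqref{eq:geom} give
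\[
n<\sum_{t\le\tau}m_t\le Cn/\chi_\tau+n/2 .
\]
Hence $\chi_\tau\le2C$, and $\Delta_\tau\le Cw_\tau\le C'z_n$. \qed

\subsection{Proof of Theorem~\ref{thm:quad}}\label{app:quad}
Let $\varphi(x)=\max\{0,-\log|1-e^x|\}$. Then
\[
\int_\R\varphi=\int_0^1\frac{-\log(1-u)}u\,du+\int_0^1\frac{-\log u}{1+u}\,du=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4 .
\]
Since $\Delta_t/\Delta_0=\prod_{k<t}(1-\eta_k\mu)^2$, success at $\mu$ implies $2\sum_{k:\eta_k>0}\varphi(\log\eta_k+\log\mu)\ge\Lambda$. Integrating over $\log\mu\in[-\log Q,0]$ gives $T\pi^2/2\ge\Lambda\log Q$.

For the upper bound, fix $\iota\in(0,1)$. Take $\eta=1/\log Q$, $b=(1-\iota)\pi^2/(2\Lambda)$ and $T=\lceil b^{-1}\log(2Q/\eta)\rceil$. Given $\mu$, let $t\le T$ be the first index with $\eta e^{bt}\mu\ge2$. The function $\varphi$ increases on $(-\infty,0)$ and is nonincreasing on $(0,\infty)$. Comparing the sum with the integral on each side of $0$ gives
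\[
\log\frac{\Delta_0}{\Delta_t}=2\sum_{k\ge0}\varphi(\log(\eta\mu)+bk)\ge\frac2b\Big(\frac{\pi^2}4-\int_{-\infty}^{\log\eta}\varphi-\int_{-b}^b\varphi\Big).
\]
The right side is at least $\Lambda$ for large $\Lambda$ and $Q$. Since $\iota$ is arbitrary, the claim follows. \qed

\section{Auxiliary Results}\label{app:aux}
\subsection{Proof of Corollary~\ref{cor:hom}}\label{app:hom}
Write $r=\|\theta-\theta^*\|$. The Hessian bound gives $\Delta(\theta)\le c_1r^{\alpha+2}$. For the reverse bound we use \L ojasiewicz's length argument. Along the gradient flow from $\theta$, while $\Delta>0$, condition (W.1) gives
\[
\frac d{dt}\Delta^{\frac1{\alpha+2}}\le-\frac{c_2}{\alpha+2}\|\nabla f\| .
\]
So the flow has length at most $C\Delta(\theta)^{1/(\alpha+2)}\le C'r$. If $r<2\rho_1$ with $\rho_1$ small, the flow stays in $\B(\theta^*,\rho/2)$ and converges to a critical point. By (W.1) this point is a minimizer, so it equals $\theta^*$. Therefore
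\begin{equation}\label{eq:growth}
cr^{\alpha+2}\le\Delta(\theta)\le c_1r^{\alpha+2}\qquad\text{on }\B(\theta^*,2\rho_1).
\end{equation}
For small $\rho_0$, it follows that $S\subset\B(\theta^*,\rho_1/2)$ and that the closure of this ball lies in $\Theta\subset\B(\theta^*,2\rho_1)$. Hence $S$ is compact. Thus (P.1) holds with $a=\alpha/(\alpha+2)$, $h(z)=Cz^a$ and a constant $\kappa$. In particular, $h(z)/z$ is nonincreasing.

Combining (W.2) with~\eqref{eq:growth}, and integrating along the segment from $\theta^*$, we get on $\Theta$
\[
\|\nabla f_n-\nabla f\|\le C\eps\Delta^{\frac\gamma{\alpha+2}},\qquad|f_n-\Delta-f_n(\theta^*)|\le C\eps\Delta^{\frac{\gamma+1}{\alpha+2}} .
\]
Since $\gamma<\alpha+1$, condition (P.2) holds with $z_n=C\eps^{(\alpha+2)/(\alpha+1-\gamma)}$. Applied to a batch of size $m$, the first inequality also gives the form of (P.3) stated after Theorem~\ref{thm:onepass}.

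We may assume $z_n<\Delta_0$. We have $H(\Delta_0)\le C$ and $\Lambda\le C\log(1/\eps)$, so~\eqref{eq:tune} holds in all three cases. Also $\log(1/(\eta H(z_n)))\le C\log(1/\eps)$, and this quantity is constant when $\alpha=q=0$. Theorem~\ref{thm:stat} and~\eqref{eq:growth} finish the proof. \qed

\subsection{Concentration for phase retrieval}
\begin{lemma}\label{lem:conc}
If $n\ge D^3$ and $C_0$ is large enough, then $\mathbb P(\mathcal E)\ge1-\delta$.
\end{lemma}
\begin{proof}
We use the following case of~\cite[Theorem 3.1]{KC}. If $Z_1,\dots,Z_n$ are independent and centered, with $\psi_{1/2}$ Orlicz norm at most a constant, then
\[
\mathbb P\Big(\Big|\frac1n\sum_iZ_i\Big|>C\big(\sqrt{x/n}+x^2/n\big)\Big)\le2e^{-x}\qquad(x>0).
\]
For unit vectors $p_1,\dots,p_4$, this applies to the centered versions of $\prod_{j\le4}\langle X_i,p_j\rangle$ and of $Y_i\langle X_i,p_1\rangle\langle X_i,p_2\rangle$. Take $x=CD$ and a union bound over a $\frac18$-net of the sphere in each argument; such a net has at most $17^d$ points. The norm of a multilinear form of order at most four is at most twice its maximum over the net. Both centered empirical forms therefore have norm at most $C(\sqrt{D/n}+D^2/n)\le C'\sqrt{D/n}$. These two bounds control $W$ and $A_n-A$ respectively.
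\end{proof}

\section{Phase Retrieval}\label{app:phase}
We work on $\mathcal E$ and write $R=\|\theta\|^2$.

\subsection{Proof of Theorem~\ref{thm:pr}}\label{app:pr}
The arguments in Appendices~\ref{app:opt} and~\ref{app:stat} are deterministic, so we may apply them with any reference function $F$ in place of $f$. Throughout, $z_n=(220\eps)^2$.

\subsubsection{When $s^2\le100\eps$}
Take $F=R^2/4$, which satisfies (P.1) with $h(z)=6\sqrt z$ and $\kappa=1$. On $\Theta$,
\[
\|\nabla f_n-\nabla F\|\le110\eps\|\theta\|,\qquad|f_n-F-f_n(0)|\le110\eps\sqrt F .
\]
Hence (P.2) holds. We have $\Lambda\le CL$ and $H(z_n)\ge c\eps^{5/2}$, and both parameter choices satisfy~\eqref{eq:tune}. Theorem~\ref{thm:stat} gives $\|\widehat\theta^t\|\le C\sqrt\eps$ for $t\ge T$. Since $s\le10\sqrt\eps$, this proves the claim.

\subsubsection{When $s^2>100\eps$}
Let $\lambda$ be the top eigenvalue of $A_n$. By Weyl's inequality, $|\lambda-s^2|\le\eps$ and the other eigenvalues lie in $[\lambda/4,\lambda/2]$. The Davis--Kahan theorem~\cite{YWS} bounds the sine of the angle between the top eigenvectors by $2\|A_n-A\|$ divided by the eigengap $2s^2/3$ of $A$. Hence
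\begin{equation}\label{eq:dk}
\sin\angle(\widehat\omega,\theta^*)\le3\eps/s^2,\qquad\dist(\bar\theta)\le C\eps/s\quad\text{for }\bar\theta=\sqrt\lambda\,\widehat\omega .
\end{equation}
Take $F=R^2/4-\theta^\top A_n\theta/2$ and $\Delta=F+\lambda^2/4$. Then $\nabla f_n-\nabla F=W$. Write $\theta=x\widehat\omega+y$ with $y\perp\widehat\omega$, choosing the sign of $\widehat\omega$ so that $x>0$ at $\theta^0$. We have
\begin{equation}\label{eq:gap}
\tfrac14(R-\lambda)^2+\tfrac14\lambda\|y\|^2\le\Delta\le\tfrac14(R-\lambda)^2+\tfrac38\lambda\|y\|^2 .
\end{equation}
In particular, $R\le\lambda+2\sqrt\Delta$ and $\Delta_0<6$, so $S$ is a compact subset of $\Theta$. Since $\nabla^2F\preceq3RI$, inequality~\eqref{eq:hess} holds with $h(z)=3\lambda+6\sqrt z$, and $h(\Delta)\ge3R$.

\para{Reduction to reaching level $z_n$.} We have
\[
\|\theta-\bar\theta\|^2\|\theta+\bar\theta\|^2=(R-\lambda)^2+4\lambda\|y\|^2\le16\Delta ,
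\]
and the larger factor is at least $R+\lambda$. So $\min_\pm\|\theta\pm\bar\theta\|\le4\sqrt{\Delta/(R+\lambda)}$. The function $f_n-F$ is even. Integrating $W$ from the nearer of $\pm\bar\theta$ gives
\[
|f_n(\theta)-\Delta(\theta)-f_n(\bar\theta)|\le4\eps(R+\lambda)\sqrt\Delta\le44\eps\sqrt\Delta\qquad\text{on }\Theta,
\]
which implies~\eqref{eq:val}. By~\eqref{eq:select} and~\eqref{eq:dk}, it suffices to show that the iterates reach $\{\Delta\le z_n\}$ within $T$ steps without leaving $S$. We may assume $\Delta_0>z_n$. Then $\Lambda\le CL$, and also $\ell\le CL$.

\para{Outer points: $R\ge3\lambda/4$.} Every non-top eigenvalue $\lambda_i$ satisfies $R-\lambda_i\ge\max\{|R-\lambda|,R/3\}$. Therefore
\[
\|\nabla F\|^2\ge R(R-\lambda)^2\qquad\text{and}\qquad\|\nabla F\|^2\ge R\lambda\|y\|^2/12 .
\]
By~\eqref{eq:gap}, $R\Delta\le5\|\nabla F\|^2$ and $\Delta\le3R^2/4$, so $h(\Delta)\le10R$. Thus~\eqref{eq:pl} holds at outer points with $\kappa=50$. If moreover $\Delta>z_n$, then $\|W\|^2\le81\eps^2R\le R\Delta/20\le\|\nabla F\|^2/4$, which is~\eqref{eq:rel}.

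\para{Inner points: $R<3\lambda/4$.} Here $\lambda^2/64\le\Delta\le\lambda^2$, so $h(\Delta)\le9\lambda$ and $G(\Delta)\le9\lambda^{3/2}$. Put $\psi=x/\|\theta\|$, and suppose that $R\ge\lambda/8$ and $\psi\ge\zeta/2$. Then
\[
\|\nabla F\|\ge(\lambda-R)x\ge\zeta\lambda\|\theta\|/8,\qquad\|W\|\le\eps\lambda\|\theta\| .
\]
Since $\zeta\ge16\eps$, condition~\eqref{eq:rel} holds, and $\|\nabla f_n\|\ge c\zeta G(\Delta)$. Both parameter choices have $\zeta^{-q}\le e$. So~\eqref{eq:uv} gives $v_k\le Cu_k$ at such iterates.

\para{Induction.} We claim that, until $\Delta_k\le z_n$,
\begin{equation}\label{eq:ind}
\theta^k\in S,\qquad R_k\ge\lambda/8,\qquad\psi_k\ge\zeta/2,\qquad v_k\le1 .
\end{equation}
This holds for $k=0$. Assume it for all $k\le t$, with $\Delta_k>z_n$. These steps satisfy~\eqref{eq:rel}, so by Lemma~\ref{lem:step} they stay in $S$ and decrease $\Delta$. They also satisfy $\eta_kR_k\le u_k/3\le1/18$. Assume $\Delta_{t+1}>z_n$, since otherwise there is nothing to prove.

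The update is $\theta^{k+1}=M_k\theta^k-\eta_kW(\theta^k)$, where $M_k=(1-\eta_kR_k)I+\eta_kA_n$ is positive definite. Its norm is its eigenvalue $1+\eta_k(\lambda-R_k)\ge17/18$ at $\widehat\omega$. First,
\[
\|\theta^{t+1}\|\ge\big(1+\eta_t\lambda/4-(1+\eps)\eta_tR_t\big)\|\theta^t\| .
\]
The factor is at least $1$ if $R_t\le\lambda/5$, and at least $8/9$ in any case. Hence $R_{t+1}\ge\lambda/8$. Next, for $k\le t$, using $\eps/\psi_k\le1/8$,
\begin{align}
x_{k+1}&\ge\big(1+\eta_k(\lambda-\tfrac98R_k)\big)x_k\ge
\begin{cases}e^{u_k/80}\,x_k&\text{at inner points},\\ e^{-u_k}\,x_k&\text{at outer points},\end{cases}\label{eq:x}\\
\psi_{k+1}&\ge\frac{\|M_k\|\psi_k-\eps\eta_kR_k}{\|M_k\|+\eps\eta_kR_k}\ge\psi_k-\eps u_k .\label{eq:psi}
\end{align}
Let $E$ be the set of inner times $k\le t$. If $E$ is nonempty, let $t_1$ and $t_2$ be its first and last elements. Since $\Delta_{t_1}/\Delta_{t_2}\le64$, inequality~\eqref{eq:contract} bounds the sum of $u_k$ over the outer times between them by a constant. Also $x_{t_1}\ge\frac\zeta2\sqrt{\lambda/8}$ and $x_{t_2}\le\sqrt\lambda$. So~\eqref{eq:x} and $u_{t_2}\le1/6$ give
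\[
\sum_{k\in E}u_k\le C\ell,\qquad\text{and hence}\qquad\sum_{k\in E}v_k\le C'\ell\le\frac1{16b},
\]
provided the constant in the choice of $b$ is small. Lemma~\ref{lem:clock} now gives $v_{t+1}\le1$. By~\eqref{eq:contract}, the sum of $u_k$ over all outer times $k\le t$ is at most $C\Lambda$. Thus~\eqref{eq:psi} gives $\psi_{t+1}\ge\zeta-C\eps L\ge\zeta/2$. This proves~\eqref{eq:ind}.

Finally, as long as $\Delta_t>z_n$, we have $1\ge v_t\ge\eta e^{bt}H(z_n)\ge c\,e^{bt}\eps^{5/2}$. This forces $t\le CL/b$, which is the stated bound in both cases. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The averaging argument of Theorem~\ref{thm:quad} applies only near $\theta^*$, and a trajectory that leaves this region could later return. To rule this out, we follow a whole annulus of initial points.

\para{Images of annuli.} Fix a unit vector $\omega$ and let $\theta^*=s\omega$ with $s^2\in[\eps^{1/2},\eps^{1/4}]$. Use the coordinate $y=(\theta-\theta^*)/s$, and in this proof put $u_t=\eta_ts^2$. Direct expansion gives
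\[
s^{-3}\nabla f(\theta)=Jy+\|y\|^2\omega+2\langle\omega,y\rangle y+\|y\|^2y,\qquad J=2\omega\omega^\top+\tfrac23(I-\omega\omega^\top).
\]
For $\|y\|\le1$ we also have
\begin{equation}\label{eq:noise}
s^{-3}\|\nabla f_n(\theta)-\nabla f(\theta)\|\le4\eps/s^2\le4\sqrt\eps .
\end{equation}
So a gradient step on either $f$ or $f_n$ has the form $\Phi(y)=(I-uJ)y-u\,\Xi(y)$. Here $\Xi$ is continuous, and $\|\Xi(y)\|\le8r^2$ whenever $\|y\|\le r$ and $\eps^{1/4}\le r\le1$.

Let $\sigma(u)=\min\{|1-2u|,|1-2u/3|\}$ and $\cA[r,r']=\{y:r\le\|y\|\le r'\}$. For $\eps^{1/4}\le r\le r'\le1/100$ we claim
\begin{equation}\label{eq:cover}
\Phi(\cA[r,r'])\supseteq\cA\big[(1+3|u|)r,\ (\sigma(u)-8|u|r')r'\big].
\end{equation}
Indeed, let $y'$ belong to the right side, so that $\sigma(u)>0$. The map $y\mapsto(I-uJ)^{-1}(y'+u\,\Xi(y))$ sends the closed ball of radius $r'$ into itself. By Brouwer's theorem it has a fixed point $y$, and $\Phi(y)=y'$. If $\|y\|<r$, then $\|y'\|<(1+2|u|)r+8|u|r^2\le(1+3|u|)r$, a contradiction.

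\para{A sequence of annuli.} Let $M=e^{100}$ and $\bar\sigma=\min\{1,\sigma\}$. Start from $r_0=2\eps^{1/4}$ and $r_0'=1/100$, and set
\[
r_{t+1}=(1+3|u_t|)r_t,\qquad
r'_{t+1}=r'_t\cdot\begin{cases}1-3|u_t|&\text{if }|u_t|\le1/100\quad\text{(short)},\\ \bar\sigma(u_t)^2/(2M)&\text{if }1/100<|u_t|<M\quad\text{(medium)},\\ |u_t|/800&\text{if }|u_t|\ge M\quad\text{(long)}.\end{cases}
\]
Call a long step \emph{terminal} if $|u_t|r_t'\ge8$, and end the construction after the first terminal step. Before that step is taken, $r_t'\le1/100$.

A long step lowers $\log(r_t'/r_t)$ by at most $9$. Any other step lowers it by at most $p(u_t)$, where $p(u)=7|u|$ for short steps and $p(u)=\log(8M^2/\bar\sigma(u)^2)$ for medium steps. Set $p=0$ for long steps. The singularities of $p$ are logarithmic, so $C_*=\int_\R p(u)\,du/|u|$ is finite. The variable $\log s^2$ ranges over an interval of length $L/4$. By averaging over it, we can fix $s$, depending only on the schedule and $\eps$, such that
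\[
\sum_{t<T}p(u_t)\le4C_*T/L\le L/10 .
\]
Suppose that $r_t\le r_t'\le1/100$. Each long step multiplies the inner radius by at least $M$, so at most $L/400$ long steps precede time $t$. Since $L$ is large,
\[
\log(r'_{t+1}/r_{t+1})\ge L/4-\log200-L/10-9(L/400+1)\ge0 .
\]
By induction, $r_t\le r_t'$ throughout the construction.

Write $\cA_t=\cA[r_t,r_t']$. For a short step,~\eqref{eq:cover} gives $\Phi(\cA_t)\supseteq\cA_{t+1}$ directly. For a medium step, apply~\eqref{eq:cover} with the smaller outer radius $\bar\sigma(u_t)r_t'/M$, which is at least $r'_{t+1}\ge r_t$; the same inclusion follows. For a long step,~\eqref{eq:cover} gives $\Phi(\cA_t)\supseteq\cA[r_{t+1},|u_t|r_t'/2]\supseteq\cA_{t+1}$. Taking successive preimages, we obtain one of two alternatives, for either loss:
\begin{itemize}
\item[(i)] No step is terminal, and some trajectory has $y_k\in\cA_k$ for all $k\le T$.
\item[(ii)] Step $t$ is terminal. Put $B=|u_t|r_t'/2\ge4$, so that $r_{t+1}\le r'_{t+1}=B/400$. On the sphere $\Sigma=\{\|\theta\|=(B-1)s\}$ we have $B-2\le\|y\|\le B$. Hence every point of $\Sigma$ equals $\theta^{t+1}$ for some trajectory with $y_k\in\cA_k$ for all $k\le t$.
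\end{itemize}

\para{Proof of part (b).} Apply the construction to $f_n$. Alternative (i) gives~\eqref{eq:fail} immediately. In alternative (ii), consider the map
\[
\Sigma\ni\theta^{t+1}\longmapsto\big(\langle\theta^k,\theta^*\rangle\big)_{k=t+2}^T\in\R^{T-t-1}.
\]
It is continuous and odd, because $\nabla f_n$ is odd. Since $T-t-1\le d-1$, the Borsuk--Ulam theorem gives a zero. Along the corresponding trajectory, $\|\theta^{t+1}\|\ge3s$ and all later iterates up to time $T$ are orthogonal to $\theta^*$. So $\dist(\theta^k)\ge s$ for $t<k\le T$, and~\eqref{eq:fail} holds.

\para{Proof of part (a).} Apply the construction to $f$ and fix one resulting trajectory $(y_k)$. Its initial point is deterministic. Let $(\widetilde y_k)$ be the sample trajectory from the same point, and put $e_k=\|\widetilde y_k-y_k\|$. The Jacobian of $y\mapsto s^{-3}\nabla f(\theta^*+sy)$ is
\[
\|\omega+y\|^2I+2(\omega+y)(\omega+y)^\top-A/s^2,
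\]
which has norm at most $3$ for $\|y\|\le1/50$. As long as $e_k\le r_k/2$, both trajectories lie in this ball, and~\eqref{eq:noise} gives
\[
e_{k+1}\le(1+3u_k)e_k+4u_k\sqrt\eps\le(1+3u_k)(e_k+2\sqrt\eps).
\]
Dividing by $r_{k+1}=(1+3u_k)r_k$ and using induction, we get $e_k/r_k\le k\eps^{1/4}\le1/2$ throughout the construction. Hence $\eps^{1/4}\le\|\widetilde y_k\|\le1/50$ for all $k\le T$ in alternative (i), and for all $k\le t$ in alternative (ii). This settles (i).

In (ii), the sample iterate at time $t+1$ has norm at least $(B-1-B/800)s\ge2s$. Whenever $\|\theta\|\ge2s$,
\[
\langle\nabla f_n(\theta),\theta\rangle\ge(1-\eps)R^2-(s^2+\eps)R\ge R^2/2\ge2s^2R .
\]
The schedule is nondecreasing, so every later step has $u_k\ge M$. Therefore $\langle\theta^{k+1},\theta^k\rangle\le(1-2u_k)\|\theta^k\|^2\le-\|\theta^k\|^2$, which gives $\|\theta^{k+1}\|\ge\|\theta^k\|$. All later iterates have $\dist(\theta^k)\ge s$, and~\eqref{eq:fail} follows. \qed

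\end{document}
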